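# Instance-optimal confidence intervals for maximum unseen probabilities, with application to stopping rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A presence–absence survey can end once it is clear that no category with prevalence above a threshold $\varepsilon$ has been missed. In the Bernoulli product model, this calls for an upper confidence bound on the largest prevalence among the unobserved categories. The known finite-sample bounds are optimal in the worst case only. We construct a distribution-free bound that is near-optimal at every prevalence sequence, for bounded and unbounded alphabets alike. Suppose that some valid label-invariant procedure, possibly designed for the true sequence, reaches $\varepsilon$ with $m$ sampling units. Then our bound does so with $m+\{4\log(1+m\varepsilon)+C\}/\varepsilon$ units, where $C$ depends only on the error probabilities. Its sampling effort is thus optimal, including the leading constant, whenever $m\varepsilon\to\infty$. On every dataset, the bound is at most the minimax bound of Colombi, Beraha, Painsky and Favaro for unbounded alphabets. We derive its length under power laws and the exact asymptotic cost of contamination by rare categories. We also give a stopping rule with the same optimality property.

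## 1 Introduction

### 1.1 Background and motivation

Surveys of species, mutations or software faults record which categories occur in each sampling unit. At some point one has to decide whether anything common can still be missing. In the Bernoulli product model, the data are independent indicators $X_{ij}\sim\mathrm{Bernoulli}(p_j)$, for units $i=1,\dots,n$ and symbols $j$ in an alphabet of size $M\le\infty$. With $N_j=\sum_iX_{ij}$, the decision rests on the maximum unseen probability
$$M_{\max}=\max_{j:N_j=0}p_j,\qquad \max\emptyset=0 .$$
The parameter space $\mathcal P$ is $[0,1]^M$ when $M$ is finite and known. When $M=\infty$, it consists of the sequences in $[0,1]$ with $S=\sum_jp_j<\infty$. A statistic $T$ is a *valid* bound if $\mathbb P_p(M_{\max}\le T)\ge1-\alpha$ for all $p\in\mathcal P$.

Colombi et al. (2026a) gave bounds for both regimes. For $0<\beta<\alpha<1$ and $\hat S=n^{-1}\sum_jN_j$, put
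$$U_n(r,S;\alpha)=\Big\{\frac S\alpha\max_{0\le x\le1}x^{r-1}(1-x)^n\Big\}^{1/r},\qquad S^\star=\bigg(\sqrt{\frac{\log(1/\beta)}{2n}}+\sqrt{\frac{\log(1/\beta)}{2n}+\hat S}\bigg)^2 .$$
Their main result for unbounded alphabets, Theorem 3.4, establishes the coverage of $U_n(R^\star,S^\star;\alpha-\beta)$ for a data-driven order $R^\star$. Their Theorem 3.5 states a matching worst-case lower bound.

This interval uses the data only through $\hat S$, and its length is $(1+o(1))\log n/n$ at every nonzero $p$. The authors suggest structural assumptions on the prevalences as a route to shorter intervals. We determine how much can be gained without such assumptions.

### 1.2 Preview of our contributions

We replace the worst case by a benchmark attached to each sequence. Let $n^\star(p,\varepsilon)$ be the smallest sample size at which some valid procedure can certify $M_{\max}\le\varepsilon$ under $p$ with non-trivial probability. The procedure must ignore the names of the symbols, but it may be chosen with full knowledge of $p$ and $\varepsilon$.

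We construct a single valid bound $T_n$, which never exceeds $U_n(R^\star,S^\star;\alpha-\beta)$. Our main result, Theorem 3.1, states that $T_n\le\varepsilon$ with probability at least $1-\beta$ as soon as
$$n\ \ge\ n^\star+\frac{4\log(1+\varepsilon n^\star)+C}{\varepsilon}.$$
This holds for all $M$, $p$ and $\varepsilon$. The main step is a lower bound that applies to an arbitrary fixed sequence $p$. The table shows the gain in three cases treated in Section 4.

| Prevalences | Quantity | $U_n(R^\star,S^\star;\alpha-\beta)$ | $T_n$ |
|---|---|---|---|
| Geometric | $n\times$ length | $\sim\log n$ | $O(1)$ |
| $(j+1)^{-1/\sigma}$, $0<\sigma<1$ | $n\times$ length | $\sim\log n$ | $\sigma\log n-(1+\sigma)\log\log n+O(1)$ |
| $J$ symbols at $\rho\varepsilon$, $\rho<1$ | $\varepsilon\times$ units needed | $\ge(1-o(1))\log J$ | $\sim\log J/\psi(\rho)$, with $\psi(\rho)>2$ |

Section 5 turns the construction into a stopping rule that is near-optimal among sequential procedures.

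### 1.3 Related work

Painsky (2025) introduced worst-case intervals for unobserved events under multinomial sampling. Colombi et al. (2026a), the work closest to ours, treated incidence data. Colombi et al. (2026b) then derived shorter credible intervals from Bayesian nonparametric priors. The frequentist coverage of those intervals is asymptotic and requires assumptions, whereas ours holds for every $n$ and $p$.

Our construction uses established ideas. Inference from the numbers of symbols seen $r$ times goes back to Good (1953). Linear programs over the histograms compatible with these numbers appear in Efron and Thisted (1976) and Valiant and Valiant (2016). Maximising over a confidence set is the device of Berger and Boos (1994), and Ignatiadis and Wager (2022) apply it to mixing distributions. Chebyshev polynomials, which we use for power laws, are used for unseen symbols by Wu and Yang (2019).

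Our analysis passes through a modulus of continuity, as in Donoho and Liu (1991) and Polyanskiy and Wu (2019). The modulus is localised at one parameter, as in Cai et al. (2013). Comparing sample sizes with those of a tailored symmetric procedure is the viewpoint of competitive testing (Acharya et al., 2011; Blanc et al., 2025). Those works lose polynomial or polylogarithmic factors, while the loss here is additive.

## 2 A bound for bounded and unbounded alphabet sizes

Let $K_r=\#\{j:N_j=r\}$. The observable *frequency counts* are $K=(K_r)_{r\in I_n}$, where $I_n=\{0,\dots,n\}$ if $M<\infty$ and $I_n=\{1,\dots,n\}$ if $M=\infty$.

If $M<\infty$, let $\mathcal M$ be the set of finite measures on $[0,1]$. If $M=\infty$, let it be the set of measures on $(0,1]$ with finite first moment. In both cases $\mu_p=\sum_j\delta_{p_j}$ belongs to $\mathcal M$, with the convention that atoms at zero are dropped when $M=\infty$. For $\nu\in\mathcal M$, write
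$$\pi_{n,r}(x)=\binom nrx^r(1-x)^{n-r},\qquad\Phi_{n,r}(\nu)=\int\pi_{n,r}\,d\nu,\qquad\Lambda_n(\nu,\varepsilon)=\int_{(\varepsilon,1]}(1-x)^n\,\nu(dx).$$
Thus $\Phi_{n,r}(\mu_p)=\mathbb E_pK_r$, and $\Lambda_n(\mu_p,\varepsilon)$ is the expected number of unseen symbols with prevalence above $\varepsilon$. Throughout, $0<\beta<\alpha<1$ are fixed and $\alpha_0=\alpha-\beta$. Proofs are in the Appendix.

### 2.1 A data-dependent bound

For $\zeta\in(0,1)$, let $\ell_r=\sqrt{\log\{2(r+1)(r+2)/\zeta\}}$ and define
$$\mathcal C_n(\zeta)=\Big\{\nu\in\mathcal M:\ \big|\sqrt{\Phi_{n,r}(\nu)}-\sqrt{K_r}\big|\le\ell_r\ \text{ for all }r\in I_n\Big\},\qquad V_n(\varepsilon;\zeta)=\sup_{\nu\in\mathcal C_n(\zeta)}\Lambda_n(\nu,\varepsilon),$$
with $\sup\emptyset=0$. Each constraint confines a linear functional of $\nu$ to an interval, so $V_n$ is the value of a linear program over measures. Its deterministic counterpart is
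$$W_n(p,\varepsilon;\zeta)=\sup\Big\{\Lambda_n(\nu,\varepsilon):\ \nu\in\mathcal M,\ \big|\sqrt{\Phi_{n,r}(\nu)}-\sqrt{\Phi_{n,r}(\mu_p)}\big|\le2\ell_r\ \text{ for all }r\in I_n\Big\}.\tag{1}$$

**Lemma 2.1.** *For every $p\in\mathcal P$, the event $\{\mu_p\in\mathcal C_n(\zeta)\}$ has probability at least $1-\zeta$. On this event, for all $\varepsilon$,*
$$\Lambda_n(\mu_p,\varepsilon)\le V_n(\varepsilon;\zeta)\le W_n(p,\varepsilon;\zeta).$$

Our confidence bound is
$$T_n=\inf\Big\{\varepsilon\in(0,1]:\ V_n(\varepsilon;\alpha_0\beta)\le\alpha_0\ \text{ or }\ \min(M,S^\star/\varepsilon)\,(1-\varepsilon)^n\le\alpha_0\Big\}.\tag{2}$$
The first condition provides the adaptivity. The second ensures that nothing is lost relative to the minimax bound.

**Theorem 2.2.** *For every $n\ge1$, $M\le\infty$ and $p\in\mathcal P$, we have $\mathbb P_p(M_{\max}\le T_n)\ge1-\alpha$. Moreover, on every dataset,*
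$$T_n\le\inf_{r\ge1}U_n(r,S^\star;\alpha-\beta)\qquad\text{and}\qquad T_n\le\frac{\log(M/\alpha_0)}{n}.$$

### 2.2 Explicit bounds from polynomials

Feasible points of the dual program give upper bounds that require no optimisation. Let $\theta(x)=x/(1-x)$.

**Lemma 2.3.** *Let $\varepsilon\in(0,1)$. Suppose that $P(\theta)=\sum_{r=1}^ng_r\theta^r$ is nonnegative on $[0,\infty)$ and at least $1$ on $[\theta(\varepsilon),\infty)$. Then $\Lambda_n(\nu,\varepsilon)\le\sum_rg_r\binom nr^{-1}\Phi_{n,r}(\nu)$ for all $\nu\in\mathcal M$. With $G(x)=(1-x)^nP(\theta(x))$, we also have*
$$W_n(p,\varepsilon;\zeta)\le\sum_jG(p_j)+4\sum_{r=1}^n|g_r|\binom nr^{-1}\Big(\ell_r\sqrt{\Phi_{n,r}(\mu_p)}+\ell_r^2\Big).\tag{3}$$

Taking $P(\theta)=(\theta/\varepsilon)^r$ and $\zeta=\alpha_0\beta$ gives
$$T_n\le\min_{1\le r\le n}\bigg\{\frac{(\sqrt{K_r}+\ell_r)^2}{\alpha_0\binom nr}\bigg\}^{1/r}.\tag{4}$$
The right-hand side is therefore a valid bound in closed form.

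## 3 Optimality at every prevalence sequence

### 3.1 The benchmark

A procedure is *label-invariant* if it uses the matrix $(X_{ij})$ only through the multiset of its nonzero columns. It may also use $M$ and independent randomisation. This rules out procedures that know in advance which names carry which prevalences. The bound $T_n$ and the confidence intervals proposed by Colombi et al. (2026a) are label-invariant.

A *certificate* for $\varepsilon$ at sample size $m$ is a function $\phi(K)\in[0,1]$ of the frequency counts of $m$ units such that
$$\mathbb E_q\big[\phi(K)\,\mathbf 1\{M_{\max}>\varepsilon\}\big]\le\alpha\qquad\text{for all }q\in\mathcal P.\tag{5}$$
Every valid label-invariant bound $T'$ yields the certificate $\phi=\mathbb P(T'\le\varepsilon\mid N)$. Indeed, given $N=(N_j)$, the columns are independent and uniform among those with the prescribed sums. Hence this conditional probability depends only on $K$, and not on the prevalences.

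A constant $\phi=\alpha$ always satisfies (5), so we require a margin $\gamma\in(0,1-\alpha)$ and set
$$n^\star(p,\varepsilon)=\min\big\{m\ge1:\ \text{some certificate for $\varepsilon$ at size $m$ has }\mathbb E_p\phi\ge\alpha+\gamma\big\}.$$
This number is finite, because $\mathbb P_p(T_n\le\varepsilon)\to1$ by (2). With fewer than $n^\star$ units, every valid label-invariant bound has $\mathbb P_p(T'\le\varepsilon)<\alpha+\gamma$.

### 3.2 The main result

**Theorem 3.1.** *There is a constant $C=C(\alpha,\beta,\gamma)$ such that the following holds. For every $M\le\infty$, $p\in\mathcal P$ and $\varepsilon\in(0,1)$, with $n^\star=n^\star(p,\varepsilon)$,*
$$\mathbb P_p(T_n\le\varepsilon)\ge1-\beta\qquad\text{for all}\quad n\ge n^\star+\frac{4\log(1+\varepsilon n^\star)+C}{\varepsilon}.\tag{6}$$

Along any sequence of problems with $\varepsilon n^\star\to\infty$, the threshold in (6) is $(1+o(1))n^\star$. Thus designing a valid procedure for the true $p$ saves only a vanishing fraction of the sampling effort.

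**Remark 1.** Let $M=\infty$. Appending to $p$ one symbol with prevalence just above $\varepsilon$ shows that every certificate has $\mathbb E_p\phi\le\alpha(1-\varepsilon)^{-m}$. Hence $\varepsilon n^\star\ge\gamma/(\alpha+\gamma)$, and the threshold in (6) is always within a constant factor of $n^\star$. At $p=0$, the value $\min\{1,\alpha(1-\varepsilon)^{-m}\}$ is attained by certifying with that probability when nothing is observed. So, if $\alpha+\gamma<1-\beta$, a surplus of order $1/\varepsilon$ in (6) is unavoidable as $\varepsilon\to0$.

### 3.3 A matching lower bound

By Lemma 2.1, our bound reaches $\varepsilon$ once $W_n\le\alpha_0$. The next result shows that, if $W_n$ is not small, no procedure can succeed with appreciably fewer than $n$ units.

**Theorem 3.2.** *Let $p\in\mathcal P$, $\varepsilon,\zeta\in(0,1)$ and $m=n^\star(p,\varepsilon)$. For every $n\ge m+\lceil1/\varepsilon\rceil$, with $u=n\varepsilon$,*
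$$W_n(p,\varepsilon;\zeta)\le C_\gamma\,u^3\log(eu/\zeta)\,e^{-(n-m)\varepsilon},$$
*where $C_\gamma$ depends only on $\gamma$.*

The difficulty is that (1) compares only expected frequency counts, on the scale of Poisson fluctuations. For a fixed $p$, some combinations of the $K_r$ fluctuate far less than that. For instance, the number of symbols in an isolated cluster of prevalences can be almost deterministic. Replacing part of $\mu_p$ by a Poisson sample from $\nu$ would then be detected.

We instead select a small fraction of the symbols and draw a count for each. We then redraw its prevalence from the posterior given that count, using the alternative measure as prior. The old and new counts are nearly exchangeable in the aggregate, and the fluctuations of the other symbols hide the remaining change. This gives the following inequality.

**Proposition 3.3.** *Let $m=n^\star(p,\varepsilon)$. Let $\mu'=\sum_jh_j\delta_{p_j}$ with $0\le h_j\le1$, and let $\nu'\in\mathcal M$ satisfy $\nu'\ge\mu'/2$. Put $a_r=\Phi_{m,r}(\mu')$, $b_r=\Phi_{m,r}(\nu')$ and, with $0/0=0$,*
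$$w_s=\sum_j\min\{\pi_{m,s-1}(p_j),\pi_{m,s}(p_j)\},\qquad\chi^2=\sum_{r\in I_m}\frac{(a_r-b_r)^2}{b_r},\qquad B=\sum_{s=1}^m\sqrt{\frac{s\,b_s}{1+w_s}}.$$
*Then $\Lambda_m(\nu',\varepsilon)\le54\,\gamma^{-2}\log(2e/\gamma)\,(1+\chi^2+B^2)$.*

These sums have about $m$ terms, and bounding them by powers of $m$ would cost $\varepsilon^{-1}\log m$ units. We avoid this by weighting the measures by $(1-x)^{\lceil1/\varepsilon\rceil}$, which suppresses frequent symbols. The next lemma controls the contribution of rare symbols to large counts.

**Lemma 3.4.** *There is a number $s_\gamma$, depending only on $\gamma$, with the following property. If $m=n^\star(p,\varepsilon)$ and $s$ is an integer with $\max(s_\gamma,21m\varepsilon)<s\le m$, then*
$$\sum_{j:\ p_j\le s/(21m)}\pi_{m,s}(p_j)\le e^{-s}.$$

## 4 Illustrations

In this section $M=\infty$.

### 4.1 Light tails and power laws

If $p$ has finite support or is geometric, then $\mathbb E_pK_1$ is bounded in $n$. Taking $r=1$ in (4) gives $\mathbb E_pT_n=O(1/n)$. Under a power law a logarithm remains, but its coefficient adapts to the tail.

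**Proposition 4.1.** *Suppose that $\#\{j:p_j>x\}=c\,x^{-\sigma}\{1+O(1/\log(1/x))\}$ as $x\downarrow0$, with $c>0$ and $\sigma\in(0,1)$. Let*
$$t_n=\sigma\log n-(1+\sigma)\log\log n .$$
*There is a constant $C=C(p,\alpha,\beta)$ such that $\mathbb P_p(nT_n\le t_n+C)\ge1-\beta$ for all large $n$. Moreover, $nM_{\max}=t_n+O_{\mathbb P}(1)$.*

In this case $T_n$ is within $O(1/n)$ of $M_{\max}$ itself, although it uses no information about the tail.

### 4.2 The cost of contamination

Suppose that the population consists of $J$ artefactual symbols, each with prevalence $\rho\varepsilon<\varepsilon$. Then $M_{\max}\le\varepsilon$ holds from the start. Sampling is still needed to rule out symbols above the threshold hidden among the artefacts.

**Proposition 4.2.** *Fix $\rho\in(0,1)$, and let $p$ have $J$ entries equal to $\rho\varepsilon$ and all others zero. As $J\to\infty$ and $\varepsilon\to0$,*
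$$\frac{\varepsilon\,n^\star(p,\varepsilon)}{\log J}\to\frac1{\psi(\rho)},\qquad\psi(\rho)=\begin{cases}\rho+e\log(1/\rho),&0<\rho\le1/e,\\ \rho+1/\rho,&1/e\le\rho<1.\end{cases}$$

By Theorem 3.1, $T_n$ attains this limit. In contrast, the proof of Theorem 2.2 shows that $U_n(r,S^\star;\alpha_0)\le\varepsilon$ requires $S^\star(1-\varepsilon)^n\le\alpha_0\varepsilon$. On the event $\{S^\star\ge S\}$, this forces $\varepsilon n\ge(1-o(1))\log J$. The minimax bound therefore needs asymptotically at least $\psi(\rho)>2$ times as many units, and $\psi(\rho)\to\infty$ as $\rho\to0$.

## 5 Stopping rules based on $M_{\max}$

Coverage at each fixed sample size does not by itself give coverage at a data-dependent one. We therefore spread the error probability over checkpoints, a standard device also used for uniform coupon collecting by Mizuno and Komatsuzaki (2021). Write $M_{\max}^{(n)}$ for the maximum unseen probability after $n$ units. With $k=\lceil1/\varepsilon\rceil$ and $\zeta_i=\beta/\{i(i+1)\}$, define
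$$N_{\rm stop}=\min\{ik:\ i\ge1,\ V_{ik}(\varepsilon;\zeta_i)\le\alpha_0\}.$$

**Theorem 5.1.** *There is a constant $C=C(\alpha,\beta,\gamma)$ such that, for every $M\le\infty$, $p\in\mathcal P$ and $\varepsilon\in(0,1)$, the following statements hold with $\bar n=n^\star+\{4\log(1+\varepsilon n^\star)+C\}/\varepsilon$.*

1. *$\mathbb E_pN_{\rm stop}\le\bar n$ and $\mathbb P_p(N_{\rm stop}\le\bar n)\ge1-\beta$.*
2. *$\mathbb P_p\big(M_{\max}^{(N_{\rm stop})}>\varepsilon\big)\le\alpha$.*
3. *If a label-invariant stopping time $\tau\ge1$ satisfies $\mathbb P_q(\tau<\infty,\,M_{\max}^{(\tau)}>\varepsilon)\le\alpha$ for all $q\in\mathcal P$, then $\mathbb P_p(\tau<n^\star)<\alpha+\gamma$.*

## 6 Discussion

Uniform finite-sample coverage does not force worst-case lengths. One linear program in the frequency counts comes within an additive term of the best valid label-invariant procedure at every sequence.

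Several questions remain. We do not know whether the term $\log(1+\varepsilon n^\star)$ in (6) can be removed in general, since Remark 1 shows only that a surplus of order $1/\varepsilon$ is necessary. We have not optimised the constants or studied the procedure numerically, so at moderate sample sizes the guaranteed comparison is that of Theorem 2.2. Finally, the lower bound uses independence across symbols, and multinomial sampling would need a further argument.

# Appendix

Constants denoted by $C$ may change from line to line.

## A1 Proofs for Section 2

**Proof of Lemma 2.1.** The count $K_r$ is a sum of independent Bernoulli variables with finite mean $\Phi=\Phi_{n,r}(\mu_p)$. We may assume $\Phi>0$. By Chernoff's bound, $\mathbb P(K_r\ge x)$ for $x\ge\Phi$, and $\mathbb P(K_r\le x)$ for $0\le x\le\Phi$, are at most
$$\exp\{-x\log(x/\Phi)+x-\Phi\}\le\exp\{-(\sqrt x-\sqrt\Phi)^2\}.$$
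The last inequality follows from $\log\sqrt{\Phi/x}\le\sqrt{\Phi/x}-1$. Hence constraint $r$ fails with probability at most $2e^{-\ell_r^2}=\zeta/\{(r+1)(r+2)\}$. These numbers sum to at most $\zeta$.

If $\mu_p\in\mathcal C_n(\zeta)$, the first inequality of the lemma is immediate. The second holds because, by the triangle inequality, every $\nu\in\mathcal C_n(\zeta)$ is feasible in (1). ∎

**Proof of Theorem 2.2.** Let $\varepsilon_0=\inf\{\varepsilon\in(0,1]:\Lambda_n(\mu_p,\varepsilon)\le\alpha_0\}$. A union bound and monotone convergence give $\mathbb P_p(M_{\max}>\varepsilon_0)\le\alpha_0$. The event $\{S>S^\star\}$ implies $\hat S<S-\sqrt{2S\log(1/\beta)/n}$, which has probability at most $\beta$ by Chernoff's bound.

The events $\{M_{\max}\le\varepsilon_0\}$ and $\{S\le S^\star\}$ are increasing in the $X_{ij}$. Increasing events of independent variables are positively correlated (Harris, 1960). So both occur with probability at least
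$$(1-\alpha_0)(1-\beta)=1-\alpha+\alpha_0\beta .$$
By Lemma 2.1, with probability at least $1-\alpha$ both occur and also $\mu_p\in\mathcal C_n(\alpha_0\beta)$.

At most $\min(M,S/\varepsilon)$ symbols have prevalence above $\varepsilon$. On the event just described, either condition in (2) therefore implies $\Lambda_n(\mu_p,\varepsilon)\le\alpha_0$. Hence $T_n\ge\varepsilon_0\ge M_{\max}$.

For the comparison, let $U=U_n(r,S^\star;\alpha_0)$. Since $T_n\le1$, we may assume $U<1$. By definition, $\alpha_0U^r\ge S^\star U^{r-1}(1-U)^n$. Thus $S^\star(1-\varepsilon)^n/\varepsilon\le\alpha_0$ for all $\varepsilon\in[U,1]$, and $T_n\le U$. The last claim follows from $(1-\varepsilon)^n\le e^{-n\varepsilon}$. ∎

**Proof of Lemma 2.3.** The polynomial $G=\sum_rg_r\binom nr^{-1}\pi_{n,r}$ dominates $(1-x)^n\mathbf 1\{x>\varepsilon\}$ on $[0,1]$. Integrating against $\nu$ gives the first claim. If $\nu$ is feasible in (1), then
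$$|\Phi_{n,r}(\nu)-\Phi_{n,r}(\mu_p)|\le4\ell_r\sqrt{\Phi_{n,r}(\mu_p)}+4\ell_r^2,$$
which gives (3). ∎

## A2 Proofs for Section 3

In this section $\pi_r=\pi_{m,r}$ and $F_s=\sum_{r\ge s}\pi_r$. If $\xi,\xi'$ are independent $\mathrm{Bin}(m,x)$ variables and $1\le s\le m$, then
$$F_s(x)\{1-F_s(x)\}\le\tfrac12\mathbb E\big[(\xi-\xi')(\mathbf 1\{\xi\ge s\}-\mathbf 1\{\xi'\ge s\})\big]=\mathrm{Cov}(\xi,\mathbf 1\{\xi\ge s\}).$$
This covariance equals $x(1-x)F_s'(x)=s(1-x)\pi_s(x)$. Therefore
$$F_s(1-F_s)\le s\,\pi_s.\tag{A1}$$

**Proof of Proposition 3.3.** Let $\phi$ be a certificate with $\mathbb E_p\phi\ge\alpha+\gamma$, and set
$$\eta=\frac{\gamma^2}{40(1+\chi^2+B^2)}.$$
Then $\eta\le1/2$ and $\eta\chi^2\le1$. Put $c_r=a_r/b_r$ if $r\in I_m$ and $b_r>0$, and put $c_r=1$ for all other $r\in\{0,\dots,m\}$. Since $\nu'\ge\mu'/2$, we have $0\le c_r\le2$, and $b_r=0$ implies $a_r=0$. Also
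$$\int\sum_{r=0}^m(c_r-1)^2\pi_r\,d\nu'=\chi^2.\tag{A2}$$

*Step 1: a random alternative.* Draw a sample $(N_j)$ of size $m$ from $p$. Independently, select each symbol $j$ with probability $\eta h_j$. Define new prevalences $q_j$ and new counts $N_j'$, independently across symbols, as follows.

- If $j$ is not selected, set $q_j=p_j$ and $N_j'=N_j$.
- If $j$ is selected and $N_j=r\in I_m$, draw $q_j$ from $\pi_r(x)\nu'(dx)/b_r$. Then draw a fresh $N_j'\sim\mathrm{Bin}(m,q_j)$.
- If $M=\infty$, $j$ is selected and $N_j=0$, set $q_j=N_j'=0$.

If $M=\infty$, we also add symbols whose prevalences form an independent Poisson process with intensity $\eta\pi_0(x)\nu'(dx)$. Each added symbol has old count $0$ and a fresh binomial new count.

Call a symbol *active* if it is added or falls under the second case. The triples (old count $r$, new prevalence $x$, new count $r'$) of the active symbols have mean measure
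$$\eta\,c_r\,\pi_r(x)\,\pi_{r'}(x)\,\nu'(dx),\qquad 0\le r,r'\le m.\tag{A3}$$

Let $q$ be the sequence of all new prevalences. If $M<\infty$, it has $M$ entries. If $M=\infty$, its expected sum is at most $S+2\eta\int x\,d\nu'<\infty$. So $q\in\mathcal P$ almost surely. Selection is independent of the old counts, so, given $q$, the new counts are a sample of size $m$ from $q$.

Let $K$ and $K'$ be the old and new frequency counts, and let $M'_{\max}$ be the new maximum unseen probability. Averaging (5) over $q$ gives
$$\mathbb E\phi(K')\le\alpha+\mathbb P(M'_{\max}\le\varepsilon).\tag{A4}$$

*Step 2: the change in the counts.* The cumulative counts $\bar K_s=\sum_{r\ge s}K_r$, $1\le s\le m$, determine $K$. The difference $Y_s=\bar K_s'-\bar K_s$ is the sum of $\mathbf 1\{r'\ge s\}-\mathbf 1\{r\ge s\}$ over the active symbols.

Thus $Y_s$ is a sum of independent $\{-1,0,1\}$-valued variables, plus an independent Poisson variable when $M=\infty$. Its variance is at most the expected number of nonzero contributions. By (A3) and (A1),
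$$\mathrm{Var}\,Y_s\le4\eta\int F_s(1-F_s)\,d\nu'\le4\eta sb_s .$$
Since $\sum_r\pi_r(F_s-\mathbf 1\{r\ge s\})=0$ identically, (A3) also gives
$$\mathbb EY_s=\eta\int\sum_r(c_r-1)\,\pi_r\,(F_s-\mathbf 1\{r\ge s\})\,d\nu'.$$
By Cauchy–Schwarz and (A2), $(\mathbb EY_s)^2\le\eta^2\chi^2\int F_s(1-F_s)\,d\nu'\le\eta sb_s$. Hence
$$\mathbb EY_s^2\le5\eta sb_s.\tag{A5}$$

*Step 3: the other symbols hide the change.* We use the smoothing idea of the Mineka coupling; see Mattner and Roos (2007) for related inequalities. Let $\mathcal G$ be generated by the selection and by all variables attached to selected or added symbols. Let $Z$ be the vector of cumulative counts of the unselected symbols. Then
$$\bar K=Z+A,\qquad\bar K'=Z+A+Y,$$
where $A$ and $Y=(Y_s)$ are $\mathcal G$-measurable.

Let $\kappa_s$ be the total variation distance between the conditional laws of $Z$ and $Z+e_s$ given $\mathcal G$, where $e_s$ is the $s$th unit vector. Translation invariance and the triangle inequality give
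$$d_{\rm TV}(K,K')\le\sum_{s=1}^m\mathbb E\big[|Y_s|\kappa_s\big].$$

Fix $s$, and let $v_j=\min\{\pi_{s-1}(p_j),\pi_s(p_j)\}$. The law $\mathrm{Bin}(m,p_j)$ is a mixture that gives weight $2v_j$ to the uniform law on $\{s-1,s\}$. Let $L$ be the number of unselected symbols drawn from this uniform component.

Condition on which symbols these are and on the counts of all other unselected symbols. Then $Z$ is a constant vector plus $e_s$ times a $\mathrm{Bin}(L,1/2)$ variable. By unimodality, the distance between this binomial law and its unit shift equals its largest atom, which is at most $(1+L)^{-1/2}$. Thus $\kappa_s\le\mathbb E[(1+L)^{-1/2}\mid\mathcal G]$.

Unconditionally, $L$ is a sum of independent Bernoulli variables with mean $\sum_j2(1-\eta h_j)v_j\ge w_s$. Hence
$$\mathbb E\kappa_s^2\le\mathbb E\frac1{1+L}=\int_0^1\mathbb Ez^L\,dz\le\int_0^1e^{-w_s(1-z)}dz\le\frac2{1+w_s}.$$
Cauchy–Schwarz and (A5) now give
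$$d_{\rm TV}(K,K')\le\sqrt{10\eta}\,B\le\gamma/2.\tag{A6}$$

*Step 4: the alternative leaves a symbol unseen.* Consider the number of active symbols with $x>\varepsilon$ and $r'=0$. We have $c\ge3/4-(c-1)^2$ for every real $c$. So, by (A3) and (A2), this number has mean
$$\eta\int_{(\varepsilon,1]}\pi_0\sum_rc_r\pi_r\,d\nu'\ \ge\ \tfrac34\eta\Lambda_m(\nu',\varepsilon)-\eta\chi^2\ \ge\ \tfrac34\eta\Lambda_m(\nu',\varepsilon)-1.$$
It is a sum of independent Bernoulli and Poisson variables. Therefore
$$\mathbb P(M'_{\max}\le\varepsilon)\le\exp\{1-\tfrac34\eta\Lambda_m(\nu',\varepsilon)\}.$$
On the other hand, (A4), (A6) and $\mathbb E\phi(K)\ge\alpha+\gamma$ show that this probability is at least $\gamma/2$. It follows that $\Lambda_m(\nu',\varepsilon)\le4\log(2e/\gamma)/(3\eta)$, which implies the claim. ∎

**Proof of Lemma 3.4.** Let $21m\varepsilon<s\le m$ and $y=s/(21m)$, so that $\varepsilon<y\le1/21$. Suppose that the sum in the lemma exceeds $e^{-s}$. Give the symbols with $p_j\le y$ a common weight $h_j<1$, chosen so that $a_s=e^{-s}$. Give the other symbols weight zero. We apply Proposition 3.3 with $\nu'=\mu'+e^{s/2}\delta_y$.

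Since $21>e^3$, we have $F_s(y)\le\binom msy^s\le(e/21)^s\le e^{-2s}$. For $r\le s$ and $x\le y$, monotonicity of the binomial likelihood ratio gives $\pi_r(x)\pi_s(y)\ge\pi_s(x)\pi_r(y)$. Hence, for $r\in I_m$ with $r\le s$,
$$a_r\ge a_s\,\pi_r(y)/\pi_s(y)\ge e^s\pi_r(y).$$
For these $r$ we obtain $b_r\le2a_r$ and $(a_r-b_r)^2/b_r\le\pi_r(y)$. For $r>s$ we have $(a_r-b_r)^2/b_r\le e^{s/2}\pi_r(y)$. Therefore $\chi^2\le2$.

For $x\le y$ and $r\ge1$, we have $\pi_r(x)\le\frac{s}{20r}\pi_{r-1}(x)$. If $r\le s$, this gives $rb_r\le2ra_r\le2sw_r$. If $r>s$, it gives $b_r\le20^{s-r}b_s\le2\cdot20^{s-r}$. Hence $B\le Cs^{3/2}$ with an absolute constant.

Finally, $\Lambda_m(\nu',\varepsilon)\ge e^{s/2}(1-y)^m\ge e^{9s/20}$. Proposition 3.3 yields $e^{9s/20}\le C_\gamma s^3$. This bounds $s$ by a number $s_\gamma$ depending only on $\gamma$. ∎

**Proof of Theorem 3.2.** Let $k=\lceil1/\varepsilon\rceil$. Then $k\ge2$, $k\varepsilon\le2$, $u\ge1$ and $m/k\le n/k\le u$. Take any $\nu$ feasible in (1), and put $\bar\nu=(\mu_p+\nu)/2$. We apply Proposition 3.3 to
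$$\mu'(dx)=(1-x)^k\mu_p(dx),\qquad\nu'(dx)=(1-x)^k\bar\nu(dx).$$
For $x>\varepsilon$ we have $(1-x)^n\le(1-x)^{m+k}e^{-(n-m-k)\varepsilon}$. Hence
$$\Lambda_n(\nu,\varepsilon)\le2e^2e^{-(n-m)\varepsilon}\Lambda_m(\nu',\varepsilon).\tag{A7}$$
It remains to show that $\chi^2+B^2\le C_\gamma u^3\log(eu/\zeta)$.

*Step 1: the $\chi^2$ term.* Let $H(s,r)$ be the probability that a uniformly chosen $r$-subset of $\{1,\dots,n\}$ has $s$ elements among the first $m$ and none among the last $k$. Conditioning on the number of successes in $n$ Bernoulli trials gives
$$(1-x)^k\pi_{m,s}(x)=\sum_{r\ge s}H(s,r)\pi_{n,r}(x).$$
Also $\sum_sH(s,r)\le(1-k/n)^r\le e^{-r/u}$. By feasibility of $\nu$, for $r\in I_n$,
$$\frac{\{\Phi_{n,r}(\mu_p)-\Phi_{n,r}(\bar\nu)\}^2}{\Phi_{n,r}(\bar\nu)}\le\Big(\sqrt{\Phi_{n,r}(\mu_p)}-\sqrt{\Phi_{n,r}(\nu)}\Big)^2\le4\ell_r^2 .$$
Write $\chi_s^2=(a_s-b_s)^2/b_s$ for $s\in I_m$. Cauchy–Schwarz gives $\chi_s^2\le4\sum_{r\ge s}H(s,r)\ell_r^2$. Therefore
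$$\chi^2\le\sum_{s\in I_m}e^{s/(2u)}\chi_s^2\le4\sum_{r\ge0}e^{-r/(2u)}\ell_r^2\le Cu\log(eu/\zeta).\tag{A8}$$

*Step 2: the term $B$.* If $b_s>2a_s$, then $b_s\le4\chi_s^2$. So $b_s\le2a_s+4\chi_s^2$ in all cases, and
$$B\le\sum_{s=1}^m\sqrt{\frac{2sa_s}{1+w_s}}+2\sum_{s=1}^m\sqrt{s\chi_s^2}.\tag{A9}$$
Since $\sum_sse^{-s/(2u)}\le Cu^2$, Cauchy–Schwarz and (A8) bound the second sum by $Cu^{3/2}\sqrt{\log(eu/\zeta)}$.

For the first sum, note that $s(1-x)\pi_s(x)\le mx\,\pi_{s-1}(x)$. Also
$$mx(1-x)^{k-1}\le mxe^{-kx/2}\le2ue^{-kx/4}.$$
Together with $(1-x)^k\le e^{-kx/4}$, these give
$$s(1-x)^k\pi_s(x)\le(s+2u)\,e^{-kx/4}\min\{\pi_{s-1}(x),\pi_s(x)\}.\tag{A10}$$
In particular, $sa_s\le(s+2u)w_s$ for every $s$. Let $R=\max(s_\gamma,21u)$. The terms with $s\le R$ then contribute at most $C_\gamma u^{3/2}$ to the first sum in (A9).

For $s>R$, apply Lemma 3.4 to the symbols with $p_j\le s/(21m)$, and (A10) to the others. This gives
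$$sa_s\le se^{-s}+(s+2u)e^{-s/(84u)}w_s .$$
These terms contribute at most $Cu^{3/2}$. Hence $B^2\le C_\gamma u^3\log(eu/\zeta)$. Combining Proposition 3.3 with (A7) and taking the supremum over $\nu$ completes the proof. ∎

**Proof of Theorem 3.1.** Put $t=\varepsilon n^\star$, $d=\varepsilon(n-n^\star)$ and $u=t+d$. We prove that, for some $C_0=C_0(\alpha,\beta,\gamma)\ge2$,
$$W_n(p,\varepsilon;\zeta)\le\alpha_0\qquad\text{if}\quad d\ge4\log(1+t)+C_0\quad\text{and}\quad\zeta\ge\frac{\alpha_0\beta}{2u^2}.\tag{A11}$$
Since $d\ge2$, Theorem 3.2 applies. The condition on $\zeta$ gives $\log(eu/\zeta)\le Cu^{1/2}$. Using $u\le(1+t)(1+d)$, we get
$$W_n(p,\varepsilon;\zeta)\le C(1+t)^{7/2}(1+d)^{7/2}e^{-d}\le C'(1+t)^{7/2}e^{-7d/8}\le C'e^{-7C_0/8}.$$
Here $C'$ depends only on $\alpha,\beta,\gamma$, so (A11) holds for large $C_0$.

Now take $\zeta=\alpha_0\beta$. By Lemma 2.1, $V_n(\varepsilon;\zeta)\le\alpha_0$ with probability at least $1-\beta$, and then $T_n\le\varepsilon$. ∎

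## A3 Proofs for Section 4

**Proof of Proposition 4.1.** Let $z_j=n\theta(p_j)$, so that $(1-p_j)^n=(1+z_j/n)^{-n}$. Symbols with $p_j=1$ contribute nothing below. Uniformly over $z_j\le3t_n$, we have $(1-p_j)^n=(1+o(1))e^{-z_j}$.

By assumption, $\#\{j:z_j>z\}=c(n/z)^\sigma\{1+O(1/\log n)\}$ uniformly for $z\in[t_n/4,4t_n]$. Recall that $e^{t_n}=n^\sigma(\log n)^{-1-\sigma}$. Hence there are $c_1,C_1>0$ such that, for large $n$, every interval $I\subset[t_n/3,3t_n]$ satisfies
$$(c_1|I|-C_1)e^{t_n}\le\#\{j:z_j\in I\}\le C_1(|I|+1)e^{t_n}.\tag{A12}$$
Integrating the counting function gives $\sum_j\min(1,z_j)=O(n^\sigma)$. In particular, $\Phi_{n,r}(\mu_p)=O(n^\sigma)$ uniformly in $r\ge1$.

*Step 1: a polynomial.* Fix an integer $h\ge0$ and let $t=\lceil t_n\rceil+h$, so that $n^\sigma=e^{t+o(t)}$. Let $d\sim t/20$ be an odd integer, and let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. Define
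$$D(y)=\frac{\mathsf T_d(y/t-1)}{d\,(y/t-1)},\qquad Q(z)=10\int_0^z(y/t)^tD(y)^2\,dy .$$
For $|v|\le1$ we have $|\mathsf T_d(v)|=|\sin(d\arcsin v)|$. Thus $|D(y)|\le\min\{1,t/(d|y-t|)\}$ on $[0,2t]$, and $|D|\ge2/\pi$ on $[t-1,t]$. It follows that
$$\int_0^{2t}D^2\le4t/d,\qquad Q(t)\ge10/\pi^2>1 .$$
Since $Q$ is increasing and $Q(0)=0$, Lemma 2.3 applies to $P(\theta)=Q(n\theta)$ with $\varepsilon=t/n$.

The absolute values of the coefficients of $\mathsf T_d$ sum to at most $(1+\sqrt2)^d$. Hence $Q$ is a combination of the powers $(z/t)^r$, $t<r<t+2d$, whose coefficients have absolute sum at most $10\cdot25^d$.

*Step 2: the second term in (3).* For these $r$, Stirling's formula gives
$$(n/t)^r\binom nr^{-1}=(1+o(1))\,r!/t^r\le2^de^{-t+o(t)}.$$
The second term is therefore at most $50^de^{-t/2+o(t)}=o(1)$.

*Step 3: the first term in (3).* For $z\le t/2$ we have
$$e^{-z}Q(z)\le10e^{-z}(z/t)^{t+1}\le10\min(1,z)\,e^{-t/2}2^{-t}.$$
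These symbols contribute $o(1)$, because $1/2+\log2>1$.

For $z\ge2t$ we have $Q(z)\le10\cdot25^d(z/t)^{t+2d}$, and $(1+z/n)^{-n}z^{t+2d}$ is decreasing. Each such symbol contributes at most $25^d2^{t+2d}e^{-2t+o(t)}\le e^{-1.05t}$. There are $O(n^\sigma)$ of them, so their total is $o(1)$.

For $t/2<z<2t$, the inequality $e^{-y}(y/t)^t\le e^{-t}$ gives
$$e^{-z}Q(z)\le10e^{-t}\int_0^{2t}e^{-(z-y)}\mathbf 1\{y\le z\}D(y)^2\,dy .$$
By (A12), the sum of $e^{-(z_j-y)}\mathbf 1\{y\le z_j\}$ over these symbols is at most $Ce^{t_n}$ for every $y$. They therefore contribute at most $Ce^{-h}$, with $C$ independent of $h$.

*Step 4: conclusion.* We have shown that $W_n(p,t/n;\alpha_0\beta)\le Ce^{-h}+o(1)$. For large $h$, Lemma 2.1 gives the claim on $T_n$. The same estimate bounds $\mathbb P_p(nM_{\max}>t)$, since $\mu_p$ is feasible in (1).

Conversely, by (A12), at least $(c_1h-C_1)e^{t_n}$ symbols have $z_j\in[t_n-h,t_n]$. Each has $np_j\ge t_n-h-o(1)$ and is unseen with probability at least $e^{-t_n}$. They are all seen with probability at most $e^{C_1-c_1h}$. As $h$ is arbitrary, $nM_{\max}-t_n$ is tight. ∎

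**Proof of Proposition 4.2.** Fix $\lambda>0$, and let $n=\lceil\lambda\varepsilon^{-1}\log J\rceil$ and $t=n\varepsilon$. Write $\Phi_r=\Phi_{n,r}(\mu_p)$ and $\omega_r=\binom nr\theta(\varepsilon)^r$. Since $t=o(n)$, Stirling's formula gives, uniformly over $r=yt$ with $0<y\le3$,
$$\omega_r=e^{t(y-y\log y)+o(t)},\qquad\frac{\omega_r^2}{\Phi_r}=\frac{e^{tf(y)+o(t)}}J,\qquad f(y)=\rho+y-y\log(\rho y).\tag{A13}$$
The function $f$ is concave with maximum at $y=1/\rho$. Hence $\sup_{0<y\le e}f(y)=\psi(\rho)$.

*Upper bound.* Suppose that $\lambda\psi(\rho)>1$. Choose $y\in(0,e)$ with $\lambda f(y)>1$, and let $r=\lceil yt\rceil$. Apply Lemma 2.3 to
$$P(\theta)=\Big(\frac\theta{\theta(\varepsilon)}\Big)^r\Big(\frac{\theta-\theta(\rho\varepsilon)}{\theta(\varepsilon)-\theta(\rho\varepsilon)}\Big)^2 .$$
The first term in (3) vanishes. The second is at most
$$C_\rho\sum_{i=r}^{r+2}\frac{\ell_i\sqrt{\Phi_i}+\ell_i^2}{\omega_i},$$
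which tends to zero by (A13). The benchmark $n^\star$ does not depend on $\beta$, so we may take $\beta<\min(\alpha,1-\alpha-\gamma)$. By Lemma 2.1, the certificate $\mathbf 1\{T_n\le\varepsilon\}$ then shows that $n^\star\le n$ eventually.

*Lower bound.* Suppose that $\lambda\psi(\rho)<1$. Choose $y_0\in(e,3)$ with $\lambda\sup_{0<y\le y_0}f(y)<1$. Let
$$\varepsilon'=\varepsilon(1+\varepsilon),\qquad\nu=\mu_p+(1-\varepsilon')^{-n}\delta_{\varepsilon'}.$$
Then $\Lambda_n(\nu,\varepsilon)=1$ and $\Phi_{n,r}(\nu)=\Phi_r+\omega_r'$, where $\omega_r'=\binom nr\theta(\varepsilon')^r$ also satisfies (A13).

Eventually $\omega_r'^{\,2}\le\Phi_r$ for $r\le y_0t$, and $\omega_r'\le\{en\theta(\varepsilon')/r\}^r\le1$ for $r>y_0t$. In both cases
$$\sqrt{\Phi_r+\omega_r'}-\sqrt{\Phi_r}\le1\le\ell_r .$$
So $\nu$ is feasible in (1), and $W_n(p,\varepsilon;\alpha_0\beta)\ge1$. By Theorem 3.2, either $n<n^\star+\lceil1/\varepsilon\rceil$ or $\varepsilon(n-n^\star)=O(\log t)$. Hence $n^\star\ge(1-o(1))n$.

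Letting $\lambda$ approach $1/\psi(\rho)$ from both sides proves the result. ∎

## A4 Proofs for Section 5

**Proof of Theorem 5.1.** *Part 1.* At $n=ik$ we have $u=n\varepsilon\ge i$, so $\zeta_i\ge\beta/(2u^2)$. Let $i_0$ be the first $i$ with
$$ik\ge n^\star+\{4\log(1+\varepsilon n^\star)+C_0\}/\varepsilon .$$
By (A11) and Lemma 2.1, $\mathbb P_p(N_{\rm stop}>ik)\le\zeta_i$ for all $i\ge i_0$. Since $\sum_i\zeta_i=\beta$, we obtain $\mathbb P_p(N_{\rm stop}>i_0k)\le\beta$ and $\mathbb E_pN_{\rm stop}\le(i_0+1)k$. As $k\le2/\varepsilon$, the claim holds with $C=C_0+4$.

*Part 2.* Let $n_0$ be the first positive multiple of $k$ with $\Lambda_{n_0}(\mu_p,\varepsilon)\le\alpha_0$. With probability at least $1-\beta$, we have $\mu_p\in\mathcal C_{ik}(\zeta_i)$ for all $i$, and then $N_{\rm stop}\ge n_0$. The sequence $M_{\max}^{(n)}$ is nonincreasing in $n$. Hence
$$\mathbb P_p\big(M_{\max}^{(N_{\rm stop})}>\varepsilon\big)\le\beta+\mathbb P_p\big(M_{\max}^{(n_0)}>\varepsilon\big)\le\beta+\alpha_0=\alpha .$$

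*Part 3.* We may assume that $m=n^\star-1\ge1$. As in Section 3.1, the conditional probability of $\{\tau\le m\}$ given the counts of the first $m$ units is a function $\phi(K)$ that does not depend on the prevalences. By monotonicity,
$$\{\tau\le m,\ M_{\max}^{(m)}>\varepsilon\}\subset\{\tau<\infty,\ M_{\max}^{(\tau)}>\varepsilon\}.$$
So $\phi$ is a certificate at sample size $m<n^\star$, and therefore $\mathbb P_p(\tau\le m)=\mathbb E_p\phi<\alpha+\gamma$. ∎
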